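# The Null Weight Makes Sequential Model Averaging Exactly Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential model averaging (SMA) slows almost to a halt once the null model takes most of the weight. We ask what SMA is estimating during this stage, and how close to one the null weight should be when it stops. Section 1 states the question and reviews earlier work. Section 2 shows that a rule based only on the null weight thresholds the coefficients at a level adapted to the unknown sparsity $s$. Section 3 finds the worst-case loss after $K$ steps to be $2\sigma^2sn^{-1}\log(\sqrt n p/K)$ over a long range of $K$. It also shows that one stopping rule attains the exact minimax constant over sparse vectors and over strong and weak $\ell_q$ balls, without knowledge of $s$, $q$ or $\sigma$. The lemmas are in Section 4 and the proofs of the theorems are in Section 5.

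## Section 1: The Question and Earlier Work

Consider the model $\mathbf Y=\mathbf X\beta_0+\varepsilon$, where $\mathbf X$ is $n\times p$ with columns $\mathbf X_j$. The SMA method of Lan et al. (2018) starts from $\widehat\beta^0=0$. At step $k\ge0$, it forms the residual $\mathbf Y_k=\mathbf Y-\mathbf X\widehat\beta^k$ and computes

$$\widehat\rho_{kj}=\frac{\mathbf X_j^\top\mathbf Y_k}{\|\mathbf X_j\|\|\mathbf Y_k\|},\qquad B_{kj}=(1-\widehat\rho_{kj}^2)^{-n/2},\qquad Z_k=\sqrt n\,p+\sum_{j=1}^pB_{kj}.$$

The BIC weights are $\widehat w_{k0}=\sqrt np/Z_k$ for the null model and $\widehat w_{kj}=B_{kj}/Z_k$ for the $j$-th univariate model. The update is

$$\widehat\beta_j^{k+1}=\widehat\beta_j^k+\widehat w_{kj}\,\mathbf X_j^\top\mathbf Y_k/\|\mathbf X_j\|^2 .$$

We read $0/0$ as $0$, and infinite values of $B_{kj}$ share the weight equally.

Lan et al. show that SMA is essentially greedy while one correlation dominates, and that the null weight nearly freezes the fit once all correlations are small. They prove consistency under an assumption on the weights. In their supplement, the out-of-sample fit levels off after about 25 steps (Figure S1), yet the largest marginal coefficient decays only slowly (Figure S2). This suggests our question: **what does SMA do while it is nearly frozen, and what does the remaining gap $1-\widehat w_{k0}$ measure?**

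We show that SMA is slowly lowering a threshold, and that the gap tells when this threshold has become optimal. For $\kappa>1$, define

$$\widehat K=\min\Big\{k\ge0:\ \widehat w_{k0}\ge\frac{\sqrt n}{\sqrt n+\kappa}\Big\}=\min\Big\{k\ge0:\ \sum_{j=1}^pB_{kj}\le\kappa p\Big\}.\tag{0.1}$$

The intuition is as follows. The function $(1-\rho^2)^{-n/2}$ is almost the reciprocal of the null density of a correlation, so the irrelevant predictors contribute only about $p\sqrt{\log p}$ to the sum in (0.1). If $s$ relevant predictors have $n\widehat\rho_{kj}^2\approx x^2$, they contribute about $se^{x^2/2}$. The rule should therefore stop near $x^2=2\log(\kappa p/s)$. For slowly growing $\kappa$, this is the level chosen by false discovery rate (FDR) thresholding.

Abramovich et al. (2006) proved that FDR thresholding attains the exact minimax constant over $\ell_0$, strong $\ell_q$ and weak $\ell_q$ balls in the normal sequence model. In regression, Su and Candès (2016) obtained the constant $2\sigma^2sn^{-1}\log(p/s)$ for SLOPE, with exactly sparse coefficients, normal design, normal errors and known $\sigma$. Ndaoud (2020) reached sub-Gaussian designs with iterative hard thresholding, and Guo et al. (2024) identified the minimax expected loss. Both also assume exact sparsity.

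Less is known for greedy methods. Bühlmann (2006) proved consistency of $L_2$-boosting. Luo, Spindler and Kück (2016) and Stankewitz (2022) give rates of order $s\log p/n$ for refitted versions, and Su, Li and Liu (2026) analyze early stopping of the boosting flow through the Lasso basic inequality. Benjamini and Gavrilov (2009) proposed FDR stopping for forward selection and studied it by simulation.

To our knowledge, Theorem 3 gives the first exact minimax constant for a stagewise method in high dimensional regression. It also appears to be the first regression result with exact adaptation over all three families of Abramovich et al. It allows unknown $\sigma$, and its upper bound allows either the design or the errors to be non-normal.

## Section 2: Loss of SMA Stopped by Its Null Weight

All limits are taken as $n\to\infty$. The quantities $p,s,M,\sigma,\kappa,\beta_0$ may depend on $n$, while $c_0,C_0>0$ are fixed.

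**(C1)** $p\ge n$, $M\ge2$, the integer $s$ satisfies $1\le s\le p^{1-c_0}$, and $s\log p\,\log M=o(n)$.

**(C2)** The entries of $\mathbf X$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms. The error $\varepsilon$ is independent of $\mathbf X$. Either (a) $\varepsilon\sim N(0,\sigma^2I_n)$, or (b) the entries of $\mathbf X$ are normal and $\|\varepsilon\|^2/(n\sigma^2)\to_p1$.

**(C3)** $\|\beta_0\|\le M\sigma$ and $\sum_j\min\{n\beta_{0j}^2/(\sigma^2\log p),\,1\}\le C_0s$.

**(C4)** $\kappa\le p$ and $\log(\kappa/\sqrt{\log p})\big/\{1+(s\log^3p/n)^{1/2}\}\to\infty$.

Condition (C3) allows every coefficient to be nonzero. We assume no minimum signal strength, no gap between correlations, and nothing about the weights.

**Theorem 1.** *Assume (C1)–(C4), and put $t=\sigma\{2\log(\kappa p/s)/n\}^{1/2}$. Fix $\zeta\in(0,1)$ and $D\ge0$. With probability tending to one,*

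$$\widehat K\le C_*\,s\{\log(nM)+\sqrt n/\kappa\},\tag{0.2}$$

*and, simultaneously for all $k$ with $\widehat K\le k\le\widehat K+Ds\sqrt n/\kappa$,*

$$\sum_{j:\,|\beta_{0j}|\le(1-\zeta)t}\beta_{0j}^2-\zeta st^2\ \le\ \|\widehat\beta^k-\beta_0\|^2\ \le\ \sum_{j=1}^p\min(\beta_{0j}^2,t^2)+\zeta st^2.\tag{0.3}$$

*The constant $C_*$ depends only on $c_0$, $C_0$ and the sub-Gaussian bound.*

The theorem holds along every sequence $\beta_0$ satisfying (C3), and hence uniformly over that class. The loss in (0.3) is also the excess prediction error at a new observation.

**Remark 1.** The choice $\kappa=\log p$ satisfies (C4) whenever $s\log^3p=O(n)$. For any $\epsilon_n\downarrow0$, however slowly, $\kappa=p^{\epsilon_n}\log p$ satisfies it whenever $s\log p=o(n\epsilon_n^2)$. For fixed $\epsilon\in(0,1)$, $\kappa=p^\epsilon$ covers all of (C1). The last choice plays the role of the $(1+\epsilon)$ inflation of the SLOPE weights in Su and Candès (2016).

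## Section 3: Number of Steps and Comparison with the Minimax Loss

Let $\tau=\sigma\{2\log(p/s)/n\}^{1/2}$, and fix $0<q<2$. Inside the ball $\{\|\beta\|\le M\sigma\}$, define

$$\Theta_0=\{\|\beta\|_0\le s\},\qquad \Theta_q=\Big\{\sum_j|\beta_j|^q\le s\tau^q\Big\},\qquad\Theta_q^w=\{|\beta|_{(j)}\le\tau(s/j)^{1/q}\text{ for all }j\},$$

where $|\beta|_{(1)}\ge|\beta|_{(2)}\ge\cdots$. We say that $\widehat\beta$ has *worst-case loss $R$* on $\Theta$ if, for every $\zeta\in(0,1)$,

$$\sup_{\beta_0\in\Theta}P\{\|\widehat\beta-\beta_0\|^2>(1+\zeta)R\}\to0\quad\text{and}\quad\sup_{\beta_0\in\Theta}P\{\|\widehat\beta-\beta_0\|^2>(1-\zeta)R\}\to1 .$$

**Theorem 2.** *Assume (C1) and (C2).*

*(i) Under (C4), $\widehat\beta^{\widehat K}$ has worst-case loss $2\sigma^2sn^{-1}\log(\kappa p/s)$ on $\Theta_0$.*

*(ii) Suppose that $s\log^3p=O(n)$. Let $K$ be nonrandom, with $s\log(nM)=o(K)$ and $K=o\{s(n/\log p)^{1/2}\}$. Then $\widehat\beta^K$ has worst-case loss $2\sigma^2sn^{-1}\log(\sqrt np/K)$ on $\Theta_0$.*

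**Theorem 3.** *Assume (C1) and (C2). Let $(\Theta,R)$ be one of*

$$(\Theta_0,\ s\tau^2),\qquad(\Theta_q,\ s\tau^2),\qquad\Big(\Theta_q^w,\ \frac{2}{2-q}\,s\tau^2\Big),$$

*with $s\to\infty$ in the last case. Fix $\zeta\in(0,1)$.*

*(i) If (C4) holds and $\log\kappa=o(\log p)$, then*
$$\sup_{\beta_0\in\Theta}P\{\|\widehat\beta^{\widehat K}-\beta_0\|^2>(1+\zeta)R\}\to0 .$$

*(ii) Under (C2)(a), with the infimum taken over all estimators,*
$$\inf_{\widehat\beta}\sup_{\beta_0\in\Theta}P\{\|\widehat\beta-\beta_0\|^2>(1-\zeta)R\}\to1 .$$

Thus, when $s\log^3p=O(n)$, it is exactly minimax to stop as soon as the odds against the null model fall to $\log p/\sqrt n$. Part (ii) is of a standard type; compare Theorem 1.3 of Su and Candès (2016). We prove it because our classes and designs differ from theirs.

**Remark 2.** Suppose that $s\log^3p=O(n)$. Stopping when $\widehat w_{k0}$ reaches a fixed level, whether $0.5$ or $0.999$, amounts to taking $\kappa\asymp\sqrt n$. By Theorem 2(i), this multiplies the minimax loss by $1+\log n/\{2\log(p/s)\}$. For $p=n$, the factor is 2 when $s=n^{1/2}$ and 6 when $s=n^{0.9}$.

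More generally, if $p$ is a power of $n$, the loss in Theorem 2(ii) reaches its minimax value only at $K=sn^{1/2-o(1)}$, so the nearly frozen steps are useful. If instead $\log n=o(\log p)$, every $K$ in that range is exactly minimax.

**Remark 3.** Our results concern independent predictors and loss in probability. We also require $s\le p^{1-c_0}$ and a bound on $\|\beta_0\|/\sigma$, which Su and Candès do not. The first restriction is automatic when $p\ge n^{1+c}$ for some $c>0$. The second is used because SMA gives positive weight to every predictor at every step.

## Section 4: Useful Lemmas

We assume (C1)–(C4) throughout this section and take $n$ large. The letters $c,C$ denote positive constants depending only on $c_0$, $C_0$ and the sub-Gaussian bound. For a vector $v$, let $v_J$ agree with $v$ on $J$ and vanish elsewhere. Let $\|v\|_{(m)}=\max_{|J|\le m}\|v_J\|$. Put

$$\nu=\sqrt{\log p},\qquad\mu=\nu/\sqrt n,\qquad\delta=\mu\sqrt s,\qquad\omega=\log(\kappa/\nu).$$

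Then $\delta\to0$, $\omega\to\infty$ and $\delta\nu^2=o(\omega)$.

Let $U$ have columns $\mathbf X_j/\|\mathbf X_j\|$, and set $\Gamma=U^\top U-I$ and $\bar\sigma=\|\varepsilon\|/\sqrt n$. Define

$$e=\varepsilon/\bar\sigma,\quad g=U^\top e,\quad\theta_j=\|\mathbf X_j\|\beta_{0j}/\bar\sigma,\quad y=\theta+g,\quad b_{kj}=\|\mathbf X_j\|\widehat\beta^k_j/\bar\sigma .$$

Write $r_k=e+U(\theta-b_k)$, $z_k=U^\top r_k$ and $d_k=b_{k+1}-b_k$. SMA then takes the form

$$d_{kj}=\widehat w_{kj}z_{kj},\qquad z_k=y-b_k+\gamma_k,\qquad\gamma_k=\Gamma(\theta-b_k).\tag{0.4}$$

The vector $\gamma_k$ is the interference between predictors. Note that $\|d_k\|_1\le\|z_k\|_\infty$.

Let $B(x)=(1-x^2/n)^{-n/2}$ and $\widetilde z_k=\sqrt n\,z_k/\|r_k\|$, so that $B_{kj}=B(\widetilde z_{kj})$. For $|x|\ge|x'|$ we have $B(x)\ge B(x')e^{(x^2-x'^2)/2}$. For $x=O(\nu)$ we have $\log B(x)=\{1+o(1)\}x^2/2$ and $|(\log B)'(x)|\le2|x|$. Define $\lambda,\Lambda>0$ by

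$$B(\lambda)=p/s,\qquad\Lambda^2=2\log(\kappa p/s).$$

Then $c\nu\le\lambda\le\Lambda\le2\nu$.

Finally, let $S=\{j:|\beta_{0j}|>2\sigma\mu\}$. By (C3), $|S|\le C_0s$ and $\|(\beta_0)_{S^c}\|\le C\sigma\delta$. Put $h_k=\theta_S-b_k$ and $e'=e+U\theta_{S^c}$, so that $r_k=e'+Uh_k$.

We need four lemmas. Lemma 1 collects standard concentration bounds. Lemma 2 controls the BIC factors of the noise. Lemma 3 describes a single step, and its first part is Theorem 2 of Lan et al. (2018). Lemma 4 is the main tool, and bounds the largest interference that each coordinate meets along an entire path.

**Lemma 1.** *With probability tending to one, $\bar\sigma/\|\mathbf X_j\|=\{1+o(1)\}\sigma/\sqrt n$ uniformly in $j$, and the following hold.*

*(i) The operator norm of $\Gamma_{JJ}$ is at most $C\mu|J|^{1/2}$ whenever $|J|\le2\mu^{-2}$.*

*(ii) $\|\Gamma v\|_{(m)}\le C\mu(\sqrt m\|Uv\|+\|v\|_1)$ for all $v\in\mathbb R^p$ and $1\le m\le s$.*

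*(iii) $\|U\theta_{S^c}\|\le C\sqrt s\,\nu$, $\|\Gamma\theta_{S^c}\|_\infty\le C\delta\nu$ and $\|g\|_\infty\le2\nu$. Consequently, $\|e'\|\le2\sqrt n$, $\|U^\top e'\|_\infty\le5\nu$ and $\|y_{S^c}\|_\infty\le5\nu$.*

**Lemma 2.** *Let $F=\{j:|y_j|>\lambda\text{ or }|\theta_j|>\lambda/4\}$. With probability tending to one,*

$$S\subset F,\qquad|F|\le Cs,\qquad\|g_F\|^2\le s\nu^{3/2},\qquad\sum_{j\notin F}B(y_j)\le p\nu e^{\omega/4}.$$

**Lemma 3.** *Put $\Delta_k=\|r_k\|^2-\|r_{k+1}\|^2$.*

*(i) $\Delta_k\ge\sum_j\widehat w_{kj}z_{kj}^2$.*

*(ii) Suppose that $\|\widetilde z_k\|_\infty\ge3\nu$, and let $Q_k=\{j:|z_{kj}|\le\|z_k\|_\infty/2\}$. Then $\sum_jB_{kj}>\kappa p$, and*

$$\|d_k\|_1\ge\tfrac14\|z_k\|_\infty,\qquad\|z_k\|_\infty\|d_k\|_1\le4\Delta_k,\qquad\|(d_k)_{Q_k}\|_1\le p\,e^{-3\|\widetilde z_k\|_\infty^2/8}\|d_k\|_1 .$$

**Lemma 4.** *Work on the event of Lemma 1. For any $k'\le k''$, put*

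$$L=\sum_{k'\le k<k''}\|d_k\|_1,\qquad A=\sum_{k'\le k<k''}\|z_k\|_\infty\|d_k\|_1,\qquad\gamma_j^*=\max_{k'\le k\le k''}|\gamma_{kj}|.$$

*Then*

$$\max_{k'\le k\le k''}\|r_k-r_{k'}\|^2\le32A,\qquad\|\gamma^*\|_{(s)}\le\|\gamma_{k'}\|_{(s)}+C\mu(\sqrt{sA}+L).$$

**Proof of Lemma 1.** We use Theorem 4.6.1 of Vershynin (2018). It states that an $n\times m$ matrix $W$ with independent, centered, isotropic, uniformly sub-Gaussian rows satisfies

$$\|n^{-1}W^\top W-I\|\le C\max(x,x^2),\qquad x=(\sqrt m+u)/\sqrt n,$$

with probability at least $1-2e^{-u^2}$. Apply this with $u=\sqrt{2m}\,\nu$ to every set of $m$ columns, and take a union bound over the sets and over $m$. The case $m=1$ gives $\|\mathbf X_j\|^2/n=1+O(\mu)$ uniformly. This yields the first assertion, and rescaling the columns yields (i).

For (ii), follow Candès, Romberg and Tao (2006) and split $v$ into blocks $v^{(0)},v^{(1)},\ldots$ of $m$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge1}\|v^{(i)}\|\le\|v\|_1/\sqrt m$, so (i) gives

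$$\|\Gamma v\|_{(m)}\le C\mu(\sqrt m\|v\|+\|v\|_1).$$

Next use blocks of size $\lfloor c\mu^{-2}\rfloor$, with $c$ so small that $U$ changes the norm of each block by a factor between $1/2$ and $2$. This gives $\|v\|\le C(\|Uv\|+\mu\|v\|_1)$. Since $\mu\sqrt m\le1$, (ii) follows.

For (iii), the variable $\bar\sigma\|\mathbf X_j\|(\Gamma\theta_{S^c})_j$ is a sum of $n$ independent centered variables with sub-exponential norms at most $C\sigma\delta$. Bernstein's inequality and a union bound give the estimate for $\Gamma\theta_{S^c}$. The same inequality applied to $\|\mathbf X(\beta_0)_{S^c}\|^2$ gives the estimate for $U\theta_{S^c}$.

Now condition on $\|\varepsilon\|$ and the column norms. This fixes $\theta$. In both cases of (C2), rotational invariance shows that each $g_j$ has density $f(x)=f(0)(1-x^2/n)_+^{(n-3)/2}$, with $f(0)\le C$. Since $-(\log f)'(x)\ge x/2$ on $(0,\sqrt n)$, we have

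$$f(x)\le\frac C{B(x)},\qquad P(|g_j|>x)\le\frac{C}{xB(x)},\qquad0<x\le2\nu.\tag{0.5}$$

As $B(2\nu)\ge p^2$, a union bound gives $\|g\|_\infty\le2\nu$. The remaining claims follow from $U^\top e'=g+\theta_{S^c}+\Gamma\theta_{S^c}$ and $\|\theta_{S^c}\|_\infty\le\{2+o(1)\}\nu$. ∎

**Proof of Lemma 2.** Keep the same conditioning. We may assume that the first assertion of Lemma 1 holds. Then $S\subset F$ and $\sum_j\min(\theta_j^2,\nu^2)\le Cs\nu^2$. We consider three groups of indices.

First, at most $Cs$ indices have $|\theta_j|>\lambda/4$. Over these, $\sum g_j^2$ has expectation at most $Cs$.

Second, at most $Cs\nu^4$ indices have $1/\lambda<|\theta_j|\le\lambda/4$. By (0.5), the expected number of them with $|y_j|>\lambda/2$ is at most $Cs\nu^4p^{-c}\le s/\nu$. Each such index outside $F$ has $B(y_j)\le p/s$. The other indices of this group contribute at most $Cs\nu^4B(\lambda/2)\le Cs\nu^4(p/s)^{1/4}\le p$ to the sum of the $B(y_j)$.

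Third, if $|\theta_j|\le1/\lambda$, then $B(x)/B(x-\theta_j)\le C$ for $|x|\le\lambda$, and $B(\lambda-1/\lambda)\ge cp/s$. Hence (0.5) gives

$$P(|y_j|>\lambda)\le\frac{Cs}{p\lambda},\qquad E\{B(y_j)1(|y_j|\le\lambda)\}=\int_{-\lambda}^\lambda B(x)f(x-\theta_j)\,dx\le C\lambda .$$

Altogether, $E\sum_{j\notin F}B(y_j)\le Cp\nu$. The last two groups supply at most $Cs/\nu$ members of $F$ in expectation, and each has $g_j^2\le4\nu^2$ on the event of Lemma 1. Markov's inequality proves the lemma. ∎

**Proof of Lemma 3.** We have $\Delta_k=2\sum_j\widehat w_{kj}z_{kj}^2-\|Ud_k\|^2$ and $\|Ud_k\|^2\le\|d_k\|_1^2\le\sum_j\widehat w_{kj}z_{kj}^2$. This proves (i).

In (ii), $\max_jB_{kj}\ge p^{9/2}$. Hence $\sum_jB_{kj}>\kappa p$ and $\widehat w_{k0}\le1/4$. The total weight of $Q_k$ is at most $p\,e^{-3\|\widetilde z_k\|_\infty^2/8}\le1/4$ times the weight of a coordinate attaining $\|z_k\|_\infty$. This proves the last inequality. It also shows that $Q_k^c$ has weight at least $1/2$ and carries at least half of $\|d_k\|_1$. Together with (i), these facts give the other two inequalities. ∎

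**Proof of Lemma 4.** We compare each residual with the one whose largest correlation is smallest, a device in the spirit of Jones (1987). We then apply dyadic chaining. We may assume that $L>0$.

STEP I. Interpolate $b_k$, $r_k$ and $z_k$ linearly in time $u\in[k',k'']$. For an interval $\mathcal I$, put

$$L(\mathcal I)=\int_{\mathcal I}\|b'(u)\|_1\,du,\qquad A(\mathcal I)=\int_{\mathcal I}\|z(u)\|_\infty\|b'(u)\|_1\,du .$$

On $[k,k+1]$ we have $\|z(u)\|_\infty\le\|z_k\|_\infty+\|d_k\|_1\le2\|z_k\|_\infty$. Thus $A([k',k''])\le2A$.

Let $u_*$ minimize $\|z(u)\|_\infty$ over a closed interval $\mathcal I$. For almost every $u\in\mathcal I$,

$$\Big|\frac d{du}\|r(u)-r(u_*)\|^2\Big|=2\big|\{z(u)-z(u_*)\}^\top b'(u)\big|\le4\|z(u)\|_\infty\|b'(u)\|_1 .$$

Integration and the triangle inequality give

$$\|r(u_1)-r(u_2)\|^2\le16A(\mathcal I),\qquad u_1,u_2\in\mathcal I.\tag{0.6}$$

This proves the first assertion.

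STEP II. Bisect $[k',k'']$ repeatedly with respect to the atomless measure $L(\cdot)/L+A(\cdot)/(2A)$, whose total mass is at most 2. Let $v_{\mathcal I}$ be the increment of $b$ over an interval $\mathcal I$ of generation $l$. By (0.6),

$$\|v_{\mathcal I}\|_1\le2^{1-l}L,\qquad\|Uv_{\mathcal I}\|^2\le C2^{-l}A .$$

Fix a set $J$ with $|J|\le s$, and choose any time $u_j$ for each $j\in J$. Following the nested intervals that contain $u_j$, we can write $b(u_j)-b(k')=\sum_{l\ge1}v_{j,l}$. Here $v_{j,l}$ is either zero or the increment over one interval of generation $l$.

Let $m_{\mathcal I}$ count the indices $j$ that use $\mathcal I$. Generation $l$ has $2^l$ intervals, and their counts sum to at most $s$. Lemma 1(ii) therefore gives

$$\sum_{j\in J}(\Gamma v_{j,l})_j^2\le\sum_{\mathcal I:\,m_{\mathcal I}\ge1}\|\Gamma v_{\mathcal I}\|_{(m_{\mathcal I})}^2\le C\mu^2\sum_{\mathcal I}\big(m_{\mathcal I}2^{-l}A+4^{-l}L^2\big)\le C\mu^22^{-l}(sA+L^2).$$

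Take square roots and sum over $l$. The second assertion follows on choosing each $u_j$ to attain $\gamma_j^*$. ∎

## Section 5: Proofs of Theorems 1–3

**Proof of Theorem 1:** We work on the events of Lemmas 1 and 2, so the argument is deterministic. Step I follows SMA until $\|z_k\|_\infty=O(\nu)$. Step II controls the rest of the path. Steps III and IV prove the two sides of (0.3).

We shall repeatedly start from a time $k'$ and a level $a\ge\nu$ at which

$$\|h_{k'}\|_1\le Csa,\qquad\|Uh_{k'}\|\le C\sqrt s\,a.\tag{0.7}$$

By Lemma 1, these bounds imply

$$\|r_{k'}-e\|\le C\sqrt s\,a,\qquad\|\gamma_{k'}\|_{(s)}\le C\delta\sqrt s\,a.\tag{0.8}$$

Expanding $\|e'+Uh_k\|^2$ also shows that, for every $k\ge k'$,

$$\|r_{k'}\|^2-\|r_k\|^2\le10\nu\|b_k-b_{k'}\|_1+Csa^2.\tag{0.9}$$

STEP I. Let $C_1\ge80$ be a constant to be chosen. The constants $c,C$ in this step do not depend on it. Let $i_*$ be the least integer with $2^{i_*}C_1\nu\ge M\sqrt{n/s}$, and put $a_i=2^{i_*-i}C_1\nu$. By (C1),

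$$i_*+1\le C\log(M/\delta)=o(\delta^{-2}),\qquad\delta^{-2}\le p.\tag{0.10}$$

Set $k_0=0$. For $0\le i\le i_*$, stage $i$ runs from $k_i$ to the first time $k_{i+1}\ge k_i$ at which $\|z_{k_{i+1}}\|_\infty\le a_i$. We construct sets $S=T_0\subset T_1\subset\cdots$ with the following properties:

- stage $i$ has at most $Cs$ steps;
- $|T_{i+1}\setminus T_i|\le C\delta^2s$;
- the sum of $\|(d_k)_{T_{i+1}^c}\|_1$ over stage $i$ is at most $p^{-3}$.

Suppose this has been done for all stages before $i$, and write $a=a_i$. By (0.10),

$$|T_i\setminus S|=o(s),\qquad\|(b_{k_i})_{T_i^c}\|_1\le p^{-2}.\tag{0.11}$$

We first check (0.7) at $k'=k_i$. For $i=0$, it holds because $h_0=\theta_S$ has at most $C_0s$ nonzero entries and norm at most $2M\sqrt n\le2\sqrt s\,a$. For $i\ge1$, we have $\|z_{k_i}\|_\infty\le2a$. Using $z_k=U^\top e'+U^\top Uh_k$ and (0.11), we obtain

$$\|U^\top U(h_{k_i})_{T_i}\|_\infty\le2a+5\nu+1 .$$

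Lemma 1(i) then gives $\|(h_{k_i})_{T_i}\|\le C\sqrt s\,a$, and (0.7) follows with constants independent of $i$.

At each step of the stage, $\|z_k\|_\infty>a$ and $\|r_k\|\le\|r_{k_i}\|\le\sqrt n+C\sqrt s\,a$. Hence

$$\|\widetilde z_k\|_\infty^2\ge c\min(a^2,n/s).$$

Lemma 3(ii) thus applies if $C_1$ is large. For any initial segment of the stage, it combines with (0.9) to give

$$aL\le A\le40\nu L+Csa^2,$$

in the notation of Lemma 4. Since $a\ge80\nu$, we get $A\le Csa^2$ and $L\le Csa$. Each step has $\|d_k\|_1\ge a/4$, so the stage ends within $Cs$ steps.

Lemma 4 and (0.8) now give $\|\gamma^*\|_{(s)}\le C\delta\sqrt s\,a$ over the stage. Therefore at most $C\delta^2s$ indices have $\gamma_j^*>a/4$. Add them to $T_i$ to form $T_{i+1}$.

If $j\notin T_{i+1}$ and $|b_{kj}|\le1$, then (0.4) gives $|z_{kj}|\le5\nu+1+a/4\le a/2$, so $j\in Q_k$. As long as this holds for all $j\notin T_{i+1}$, Lemma 3(ii) bounds their total movement by

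$$Csa\,p\exp\{-c\min(a^2,n/s)\}.$$

If $a^2\le n/s$, this is at most $Cp^{2-cC_1^2}$. Otherwise, since $a\le2M\sqrt{n/s}$, it is at most $CMp^2e^{-cn/s}$. Both bounds are below $p^{-3}$, by the choice of a large $C_1$ and by (C1). Induction on $k$ therefore preserves $|b_{kj}|\le1$ throughout the stage. This completes the construction.

Fix $C_1$, and put $k_*=k_{i_*+1}$ and $T=T_{i_*+1}$. We have shown that

$$k_*\le Cs\log(nM),\quad\|z_{k_*}\|_\infty\le C\nu,\quad|T\setminus S|=o(s),\quad\|(b_{k_*})_{T^c}\|_1\le p^{-2}.\tag{0.12}$$

The verification of (0.7) applies once more, so (0.7)–(0.9) hold with $k'=k_*$ and $a=C_1\nu$. Lemma 3(ii) also shows that $\widehat K\ge k_*$.

STEP II. Put $\bar K=\widehat K+\lfloor Ds\sqrt n/\kappa\rfloor$, which for now may be infinite. We claim that there is a constant $H\ge1$ such that, for every finite $K\in[k_*,\bar K]$,

$$G_K:=\sum_{k_*\le k<K}(\nu+\|z_k\|_\infty)\|d_k\|_1\le Hs\nu^2.\tag{0.13}$$

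Below, $C$ does not depend on $H$ or $D$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on them, but are uniform in $K$ and $k$.

We use induction on $K$, starting from $G_{k_*}=0$. If (0.13) holds at $K-1$, Lemma 4 gives

$$\|d_{K-1}\|_1\le\|z_{K-1}\|_\infty\le\|z_{k_*}\|_\infty+\|r_{K-1}-r_{k_*}\|\le C\sqrt{Hs}\,\nu .$$

Hence $G_K\le CHs\nu^2$. We now improve this crude bound. Applying Lemma 4 on $[k_*,K]$ and using (0.8), we obtain

$$\|\gamma^*\|_{(s)}=O(\delta\sqrt s\,\nu),\qquad\|r_k\|/\sqrt n=1+O(\delta),\qquad k_*\le k\le K.\tag{0.14}$$

Let $\eta=\sqrt{\delta\omega}/\nu$. Then $\eta\to0$, $\delta=o(\eta)$ and $\eta\nu^2=o(\omega)$. Define

$$N=\{j:\gamma_j^*>\eta\nu\},\qquad V=T\cup F\cup N .$$

From (0.12), (0.14) and Lemmas 1 and 2,

$$|N|=o(s),\qquad|V|\le Cs,\qquad\|g_V\|+\|\gamma_V^*\|=o(\sqrt s\,\nu).\tag{0.15}$$

Put $x_k=y-b_k$. By (0.4), $x_{k+1,j}=(1-\widehat w_{kj})x_{kj}-\widehat w_{kj}\gamma_{kj}$. Consequently, for $k_*\le k'\le k\le K$,

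$$|x_{kj}-\alpha_jx_{k'j}|\le(1-\alpha_j)\gamma_j^*,\qquad\alpha_j=\prod_{k'\le i<k}(1-\widehat w_{ij})\in[0,1].\tag{0.16}$$

Take $k'=k_*$ and use (0.12), (0.14) and $\|y_{S^c}\|_\infty\le5\nu$. For $j\notin T\cup N$, this gives

$$\max(|x_{kj}|,|z_{kj}|,|\widetilde z_{kj}|)\le|y_j|+3\eta\nu.\tag{0.17}$$

The right side is at most $2\lambda$ when $j\notin V$. Lemma 2 then yields

$$\sum_{j\notin V}B_{kj}\le e^{C\eta\nu^2}\,p\nu e^{\omega/4}\le e^{-\omega/2}\kappa p.\tag{0.18}$$

Call a step $k\in[k_*,K)$ *active* if $\sum_jB_{kj}>\kappa p$, and *idle* otherwise.

At an active step, the indices with $B_{kj}\le p/s$ contribute at most $e^{-\omega/2}\kappa p+|V|p/s=o(\kappa p)$ to this sum. The other indices have $|z_{kj}|\ge\lambda/2$ and carry at least half of the weight $1-\widehat w_{k0}$. Therefore

$$\|d_k\|_1\ge\tfrac14\lambda(1-\widehat w_{k0}),\qquad\Delta_k\ge\tfrac18\lambda^2(1-\widehat w_{k0}).\tag{0.19}$$

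It follows that, at every active step,

$$(\nu+\|z_k\|_\infty)\|d_k\|_1\le C\Delta_k.\tag{0.20}$$

Indeed, if $\|z_k\|_\infty\le4\nu$, the left side is at most $20\nu^2(1-\widehat w_{k0})$ and (0.19) applies. Otherwise Lemma 3(ii) applies.

There are at most $Ds\sqrt n/\kappa$ idle steps. At each of them, $\max_jB_{kj}\le p^2$, so $\|z_k\|_\infty\le3\nu$. Also $1-\widehat w_{k0}\le\kappa/\sqrt n$. The idle steps thus contribute at most $12Ds\nu^2$ to $G_K$.

At active steps, (0.19) gives $1/Z_k\le(1-\widehat w_{k0})/(\kappa p)\le4\|d_k\|_1/(\lambda\kappa p)$. At idle steps, $1/Z_k\le1/(\sqrt np)$. The crude bound on $G_K$ therefore implies

$$\sum_{k_*\le k<K}\frac1{Z_k}=O\Big(\frac s{\kappa p}\Big).\tag{0.21}$$

Combining (0.17), (0.18) and (0.21), we get

$$\sum_{k_*\le k<K}\|(d_k)_{V^c}\|_1=o(s\nu).\tag{0.22}$$

For $j\in V$, (0.16) and (0.12) give $|b_{Kj}-b_{k_*j}|\le|x_{k_*j}|+\gamma_j^*\le C\nu+2\gamma_j^*$. With (0.15) and (0.22), this shows that $\|b_K-b_{k_*}\|_1\le Cs\nu$. By (0.9), $\sum_{k_*\le k<K}\Delta_k\le Cs\nu^2$. Using (0.20) and the bound for idle steps, we conclude that

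$$G_K\le(C+12D)s\nu^2 .$$

Choosing $H=C+12D$ closes the induction.

All steps in $[k_*,\widehat K)$ are active and have $1-\widehat w_{k0}>\kappa/(\kappa+\sqrt n)$. By (0.19) and (0.13) with $D=0$, there are at most $Cs(1+\sqrt n/\kappa)$ of them. Together with (0.12), this proves (0.2).

STEP III. Apply Step II with $K=\bar K$, and let $\widehat K\le k\le\bar K$. The error vector is $\theta-b_k=x_k-g$.

Outside $V$, we have $|\theta_j|\le\Lambda$, and (0.17) gives $|b_{kj}|\le3\lambda$. By (0.12) and (0.22),

$$\|(b_k)_{V^c}\|^2\le3\lambda\|(b_k)_{V^c}\|_1=o(s\nu^2).\tag{0.23}$$

For $j\in V\setminus T$, (0.16) with $k'=k_*$ gives

$$|\theta_j-b_{kj}-\alpha_j\theta_j|\le|g_j|+\gamma_j^*+p^{-2}.\tag{0.24}$$

For every $j\in V$, (0.16) with $k'=\widehat K$ gives

$$|\theta_j-b_{kj}|\le|z_{\widehat Kj}|+|g_j|+\gamma_j^*.\tag{0.25}$$

The stopping rule controls $z_{\widehat K}$. Indeed,

$$\sum_j(|\widetilde z_{\widehat Kj}|-\Lambda)_+^2\le2\sum_je^{(\widetilde z_{\widehat Kj}^2-\Lambda^2)/2}\le2e^{-\Lambda^2/2}\kappa p=2s,$$

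and $\|z_{\widehat K}-\widetilde z_{\widehat K}\|_\infty=O(\delta\nu)$ by (0.14).

Thus, up to a remainder vector of norm $o(\sqrt s\,\nu)$, the absolute error in coordinate $j$ is at most $\Lambda$ on $V$ and at most $|\theta_j|$ outside $T$. On $S$ we have $\Lambda\le2\nu\le\{1+o(1)\}|\theta_j|$, while $T\setminus S$ has only $o(s)$ members. Hence

$$\|\theta-b_k\|\le\Big\{\sum_j\min(\theta_j^2,\Lambda^2)\Big\}^{1/2}+o(\sqrt s\,\nu).$$

The sum in braces is $O(s\nu^2)$, and $\Lambda\ge c\nu$. Squaring and using $\bar\sigma/\|\mathbf X_j\|=\{1+o(1)\}\sigma/\sqrt n$ proves the upper bound in (0.3).

STEP IV. Let $J=\{j:|\beta_{0j}|\le(1-\zeta)t\}$. Since $t\le2\sigma\mu$, this set is disjoint from $S$. Its members satisfy $|\theta_j|\le\{1-\zeta+o(1)\}\Lambda$.

Discard the members of $J\cap V$ that lie in $T\cup N$ or have $|g_j|>\zeta\Lambda/4$. By (0.12) and (0.15), there are $o(s)$ of them, and they contribute $o(s\nu^2)$ to $\|\theta_J\|^2$.

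For each remaining $j\in J\cap V$, (0.17) gives $|\widetilde z_{ij}|\le(1-\zeta/2)\Lambda$ at all times $i\in[k_*,\bar K]$. Therefore $B_{ij}\le(\kappa p/s)^{1-\zeta/2}$. By (0.21), the factor $\alpha_j$ in (0.24) satisfies

$$1-\alpha_j\le\sum_{k_*\le i<\bar K}\frac{B_{ij}}{Z_i}=O\{(\kappa p/s)^{-\zeta/2}\}=o(1),$$

uniformly in these $j$. Using (0.24) for them and (0.23) for $J\setminus V$, we obtain

$$\|\theta-b_k\|\ge\|\theta_J\|-o(\sqrt s\,\nu).$$

Since $\|\theta_J\|^2=O(s\nu^2)$, rescaling as in Step III proves the lower bound in (0.3). ∎

**Proof of Theorem 2:** On $\Theta_0$, the right side of (0.3) is at most $(1+\zeta)st^2$. The vector with $s$ entries equal to $(1-\zeta)t$ and all others zero has norm $o(\sigma)$, so it belongs to $\Theta_0$. For this vector, the left side is $\{(1-\zeta)^2-\zeta\}st^2$. Since $\zeta$ is arbitrary, (i) follows.

For (ii), take $D=2C_*$ and $\kappa=Ds\sqrt n/K$. The assumptions on $K$ give $\kappa\le\sqrt n\le p$ and $\kappa/\nu\to\infty$, so (C4) holds. By (0.2), with probability tending to one,

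$$\widehat K\le C_*s\log(nM)+K/2\le K\le\widehat K+Ds\sqrt n/\kappa .$$

Thus (0.3) holds at $k=K$, with $t^2=\{1+o(1)\}2\sigma^2n^{-1}\log(\sqrt np/K)$. The argument for (i) now applies. ∎

**Proof of Theorem 3:** Step I proves the upper bound and Step II the lower bound.

STEP I. In all three cases, every $\beta\in\Theta$ satisfies

$$\sum_j\min(\beta_j^2,\tau^2)\le R .$$

This is immediate for $\Theta_0$. For $\Theta_q$, use $\min(\beta_j^2,\tau^2)\le|\beta_j|^q\tau^{2-q}$. For $\Theta_q^w$, use

$$\sum_j\min\{1,(s/j)^{2/q}\}\le s\int_0^\infty\min(1,x^{-2/q})\,dx=\frac{2s}{2-q}.$$

In particular, (C3) holds on $\Theta$ with a constant $C_0$ depending only on $q$. Since $\log\kappa=o(\log p)$ and $\log(p/s)\ge c_0\log p$, we have $t/\tau\to1$. Theorem 1 gives (i).

STEP II. Fix $\xi\in(0,1)$. For $\Theta_0$ and $\Theta_q$, let $m=s$ and $a_i=(1-\xi)\tau$. For $\Theta_q^w$, fix an integer $H$, and let $m=Hs$ and $a_i=(1-\xi)\tau\min\{1,(s/i)^{1/q}\}$.

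Choose $m$ disjoint blocks of $p_0=\lfloor p/m\rfloor$ coordinates. Draw $\beta_0$ by placing the value $a_i$ at a uniformly random position $J_i$ in block $i$, independently over the blocks, with zeros elsewhere. Then $\|\beta_0\|^2=\sum_ia_i^2=o(\sigma^2)$ is nonrandom, $\beta_0\in\Theta$, and $\log p_0\sim\log(p/s)$.

Reveal all positions except $J_i$, and subtract their contributions from $\mathbf Y$. This leaves $\mathbf Y'=a_i\mathbf X_{J_i}+\varepsilon$. The posterior probability of position $j$ in block $i$ is $\pi_j=\mathcal L_j/(p_0\bar{\mathcal L})$, where

$$\mathcal L_j=\exp\{(a_i\mathbf X_j^\top\mathbf Y'-a_i^2\|\mathbf X_j\|^2/2)/\sigma^2\}$$

and $\bar{\mathcal L}$ is the average of the $\mathcal L_j$ over the block. With probability tending to one, uniformly in $i$,

$$\log\mathcal L_{J_i}=\frac{a_i^2\|\mathbf X_{J_i}\|^2}{2\sigma^2}+\frac{a_i\mathbf X_{J_i}^\top\varepsilon}{\sigma^2}\le(1-\xi)\log p_0 .$$

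Given $\mathbf X$, the variable $\bar{\mathcal L}$ is the likelihood ratio of $\mathbf Y'$ against pure noise. Hence $P(\bar{\mathcal L}\le p_0^{-\xi/2})\le p_0^{-\xi/2}$. It follows that $E\sum_j\pi_j^2=E\pi_{J_i}\to0$, uniformly in $i$.

Let $\bar\beta=E(\beta_0\mid\mathbf X,\mathbf Y)$. Applying Jensen's inequality in each block gives $E\|\bar\beta\|^2=o(\|\beta_0\|^2)$.

For any estimator $\widehat\beta$, put $v=\widehat\beta/\|\widehat\beta\|$. Since $\beta_0$ has nonnegative entries,

$$E|v^\top\beta_0|\le E\sum_j|v_j|\bar\beta_j\le E\|\bar\beta\|=o(\|\beta_0\|).$$

Moreover, $\|\widehat\beta-\beta_0\|^2\ge\|\beta_0\|^2-(v^\top\beta_0)^2$. The loss therefore exceeds $(1-\xi)\sum_ia_i^2$ with probability tending to one, uniformly over estimators.

In the first two cases, $\sum_ia_i^2=(1-\xi)^2R$. In the third,

$$\sum_ia_i^2=(1-\xi)^2s\tau^2\Big\{\int_0^H\min(1,x^{-2/q})\,dx+o(1)\Big\}.$$

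Taking $\xi$ small and $H$ large proves (ii). ∎
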